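# On the ideal associated kernel: target-dependent bandwidth matrices can be learned in dimension two, but not beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate associated kernels may change their size, orientation and shape from one target point to the next. This paper asks whether a sample can deliver the accuracy of the kernel that would be chosen at each target if the density were known. Accuracy is measured by an ideal risk, in which the bias is bounded by the oscillation of the density over the support of the kernel. In the bivariate case, one polynomial-time estimator attains the ideal risk up to a factor $\log^3 n$. This holds for every bounded density and against all kernels with star-shaped supports surrounding the target. In dimension three and higher no estimator does so, even against diagonal bandwidth matrices. For those matrices, the minimax risk over densities with ideal risk $\rho$ is $\rho^{2/3}$ up to logarithms, with a first or a second order bias. Full matrices lose strictly more from dimension six. Finally, the beta-Sarmanov estimator is shown to be polynomially slower than the new one at an oblique edge, whatever its bandwidth matrices.

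## 1. Introduction

A density on a bounded region is seldom equally smooth in all directions. The best direction changes from place to place, notably along the edges of the support. Associated kernels respond by depending on the target point. The beta kernels of Chen (1999) were multiplied coordinatewise by Bouezmarni and Rombouts (2010). Kokonendji and Somé (2015) added a correlation structure and compared three forms of bandwidth matrix: full, diagonal and Scott (multiples of a fixed matrix). In these works, a formula prescribes the dependence on the target and a single bandwidth matrix is tuned. The minimax studies of Bertin et al. (2023) and Ouimet (2026) also concern prescribed kernels, while the oracle inequalities of Lerasle et al. (2015) and Varet et al. (2019) concern finite collections. It is natural to ask how much of the whole flexibility of associated kernels can be learned from data.

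This is the question of ideal spatial adaptation of Donoho and Johnstone (1994). The exact risk of the best variable bandwidth is too demanding a benchmark, already in dimension one; see Devroye and Lugosi (2000) for the $L^1$ loss. One therefore replaces the bias by a bound which increases with the window. For nested windows, as in the Scott form, the resulting ideal risk is attainable up to a logarithm. See Lepski et al. (1997), Goldenshluger and Nemirovski (1997) and Nemirovski (2000), who treat regression and white noise. For diagonal bandwidths, the rules of Kerkyacharian et al. (2001) and Goldenshluger and Lepski (2014) are nearly minimax over anisotropic smoothness classes, but their bounds involve the unknown function outside the window. Oriented methods are nearly optimal for smooth edges (Donoho, 1999; Candès and Donoho, 2002), and star-shaped windows are used in image processing (Katkovnik et al., 2006). We know of no earlier result deciding whether the ideal risk of such non-nested windows is attainable.

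The purpose of this work is to decide it. The answer depends on the dimension: it is positive in the plane, even for kernels of very general shape, and negative in higher dimensions, even for diagonal matrices. For diagonal matrices we also find the exact loss.

The positive answer rests on a geometric theorem. However irregularly a bivariate kernel depends on its target, it can be replaced at a logarithmic cost by a histogram on one triangulation. The proof borrows minimum-perimeter polygons from Sklansky et al. (1972) and the nesting of minimizers from least gradient problems (Sternberg et al., 1992). The algorithm uses binary space partitions (Paterson and Yao, 1990) and dynamic programming as in Donoho (1997). One lower bound uses a saddle configuration related to that of Chazelle (1984).

Section 2 defines the ideal risk, states the main theorem and proves its multivariate parts. Section 3 treats the bivariate case. Section 4 gives two illustrations, and Section 5 contains final remarks. The proof of one geometric proposition is in the appendix, Section 6.

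## 2. Ideal multivariate associated kernels

Let $X_1,\dots,X_n$, $n\ge4$, be independent with a Borel density $f$ on $\mathbb T_d=(0,1)^d$. Throughout, $f\le B$ for a known $B\ge2$. No smoothness is assumed, and $f$ may vanish on an unknown part of the cube. We write $|A|$ for Lebesgue measure, $\#A$ for cardinality and $\|\cdot\|$ for the $L^2$ norm. The positive constants $c,C$ depend only on $d$, $B$ and the number $\gamma$ below. An associated kernel estimator has the form
$$
x\longmapsto\frac1n\sum_{i=1}^nK_x(X_i).\tag{2.1}
$$

**Definition 2.1.** Fix $0<\gamma\le1/2$. Let $(x,y)\mapsto K_x(y)$ be Borel, with each $K_x$ a probability density on $\mathbb T_d$, and put $\mathbb S_x=\{K_x>0\}$. The kernel is *admissible* if, for every target $x$,
$$
[x,y]\subset\mathbb S_x\quad\text{for all }y\in\mathbb S_x,\tag{2.2}
$$
$$
\int_{u^\top(y-x)>0}K_x(y)\,dy\ge\gamma\quad\text{for all }u\ne0.\tag{2.3}
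$$
The class of admissible kernels is denoted by $\mathcal A$.

**Definition 2.2.** For $q\in\{0,1\}$, let
$$
\omega_q(x)=\inf_{\deg p\le q}\ \sup_{y\in\mathbb S_x}|f(y)-p(y)|,\qquad
r_q(x)=\min\Big\{1,\ \omega_q^2(x)+\frac{\|K_x\|^2}{n}\Big\},
$$
where $p$ is a polynomial. The *ideal risk* of a class $\mathcal K\subset\mathcal A$ is
$$
R_{n,q}(f;\mathcal K)=\inf_{K\in\mathcal K}\int_{\mathbb T_d}r_q(x)\,dx .
$$

**Remark 2.3.**

(i) Condition (2.2) holds when $K_x$ is unimodal with its mode at the target, as in the mode-dispersion method. Condition (2.3) says that the kernel surrounds its target.

(ii) The absolute bias of (2.1) is at most $2\omega_0(x)$, and at most $2\omega_1(x)$ if $K_x$ has mean $x$. The variance is at most $B\|K_x\|^2/n$. Hence $Cr_q(x)$ bounds the mean squared error of (2.1) truncated at $B$, in the respective cases.

(iii) The ideal kernel may depend on $f$, and it needs no continuity in $x$.

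(iv) One has $1/n\le r_1\le r_0\le1$. These functions are Lebesgue measurable by the projection theorem. We make them Borel by raising them to $1$ on a null set.

**Example 2.4** (Full and diagonal bandwidth matrices). Let $\mathbb B$ be the open unit ball. Take $K_x$ uniform on an ellipsoid $x+\mathbf H(x)\mathbb B\subset\mathbb T_d$, where $\mathbf H(x)$ is symmetric and positive definite. These kernels form the class $\mathcal H$, and those with diagonal $\mathbf H(x)$ form the class $\mathcal D$. Thus $\mathcal D\subset\mathcal H\subset\mathcal A$. An Epanechnikov profile would change the ideal risks only by a constant factor.

**Example 2.5** (Multiple kernels). Consider a product of admissible univariate kernels $K^{[j]}$. By the Cauchy–Schwarz inequality, its support contains the open box centred at $x$ with half-sides $\gamma^2/\|K^{[j]}\|^2$. Such products therefore improve on $\mathcal D$ by at most a constant factor.

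To measure the price of not knowing the ideal kernel, put
$$
\Phi_{n,q}(\rho;\mathcal K)=\inf_{\bar f}\ \sup\big\{\mathbb E\|\bar f-f\|^2:\ R_{n,q}(f;\mathcal K)\le\rho\big\},
$$
where the infimum runs over all estimators.

**Theorem 2.6.**

*(i) Let $d=2$. There is an estimator $\widehat f_n$, which is a probability density and is computable in time polynomial in $n$, such that for every $f$*
$$
\mathbb E\|\widehat f_n-f\|^2\le C(\log n)^3\,R_{n,0}(f;\mathcal A).
$$

*(ii) In any dimension there is an estimator $\widetilde f_n$ such that for every $f$*
$$
\mathbb E\|\widetilde f_n-f\|^2\le C(\log n)^{2d+1}\,R_{n,1}(f;\mathcal D)^{2/3}.
$$

*(iii) If $d\ge3$ and $Cn^{-1}\log^dn\le\rho\le1$, then*
$$
\Phi_{n,0}(\rho;\mathcal D)\ge c\,(\rho/\log^dn)^{2/3}.
$$

*(iv) If $d\ge4$, $n\ge C$ and $n^{-1/(4d)}\le\rho\le1$, then*
$$
\Phi_{n,0}(\rho;\mathcal H)\ge c\,(\rho/\log^dn)^{2/(\lfloor d/2\rfloor+1)}.
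$$

In particular, for $d\ge3$ and large $n$, every estimator exceeds the ideal risk by a factor $cn^{1/3}/\log^dn$ at some density. Since $\Phi_{n,0}\le\Phi_{n,1}$, parts (ii) and (iii) give the exact exponent for both orders of bias.

| Class | $d=2$ | $d\ge3$ |
|---|---|---|
| Diagonal | $\rho$ | $\rho^{2/3}$ |
| Full, or all admissible kernels | $\rho$ | at least $\rho^{\min\{2/3,\ 2/(\lfloor d/2\rfloor+1)\}}$ |

*Table 2.1: Order of $\Phi_{n,0}(\rho;\cdot)$, up to logarithms and in the ranges of Theorem 2.6.*

The elementary lower bound in the column $d=2$ is checked at the end of Section 2.3.

### 2.1. A selection rule

Both estimators use the following standard form of complexity regularization; see Barron (1991). Here $P_m$ is the empirical measure of $m$ observations.

**Lemma 2.7.** *Let $(g_a)$ be a finite family of functions from $\mathbb T_d$ to $[0,B]$, with weights satisfying $\sum_ae^{-L_a}\le1$. Let $\hat a$ minimize $\|g_a\|^2-2P_mg_a+11BL_a/m$. Then*
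$$
\mathbb E\Big\{\|g_{\hat a}-f\|^2+\frac{L_{\hat a}}m\Big\}\le C\min_a\Big\{\|g_a-f\|^2+\frac{L_a+1}m\Big\}.
$$

**Proof.** Fix an index $b$ and $u>0$. The variance of $(g_a-g_b)(X_1)$ is at most $B\|g_a-g_b\|^2$. By Bernstein's inequality, with probability at least $1-e^{-u}$ and for all $a$,
$$
2P_m(g_a-g_b)-2\int(g_a-g_b)f\le\tfrac14\|g_a-g_b\|^2+10B(L_a+u)/m .
$$
Comparing the criterion at $\hat a$ and at $b$ then gives
$$
\tfrac12\|g_{\hat a}-f\|^2+BL_{\hat a}/m\le\tfrac32\|g_b-f\|^2+11BL_b/m+10Bu/m .
$$
Integration in $u$ concludes. ∎

### 2.2. Diagonal version of the estimator

Call a dyadic box $D$ *allowed* if $|D|\ge n^{-1}\log n$. Its *shape* is the vector of its side lengths. There are at most $C\log^dn$ allowed shapes, and the number $A$ of allowed boxes is at most $Cn\log^dn$.

From the first half of the sample, compute the projection estimator $p_D$ of $f$ onto the affine functions on $D$. Call an allowed box *flat* if $f$ is uniformly within $\{\log n/(n|D|)\}^{1/2}$ of an affine function on it. Allowed sub-boxes of a flat box are flat.

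The orthonormal Legendre basis on $D$ is bounded by $(3/|D|)^{1/2}$, so the projection is bounded in uniform norm. By Bernstein's inequality there is a constant $c_1=c_1(d,B)$ such that, with probability at least $1-1/n$,
$$
\sup_D|p_D-f|\le\lambda(D):=c_1\Big(\frac{\log n}{n|D|}\Big)^{1/2}\quad\text{for every flat }D.\tag{2.4}
$$
Say that $D$ and $D'$ *agree* if $|p_D-p_{D'}|\le\lambda(D)+\lambda(D')$ on $D\cap D'$. Under (2.4), any two flat boxes agree.

Let $\mathcal L$ be a set of allowed boxes. An allowed box is *eligible* if it agrees with all its allowed sub-boxes and with all members of $\mathcal L$. Define $g_{\mathcal L}(x)$ as $p_{D'}(x)$ truncated to $[0,B]$, where $D'$ is an eligible box of largest volume containing $x$. Ties are broken in a fixed order, and $g_{\mathcal L}(x)=0$ if there is no such box.

The estimator $\widetilde f_n$ is selected among the $g_{\mathcal L}$ by Lemma 2.7, using the second half of the sample and the weights $(\#\mathcal L+1)\log(2A)$.

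The next lemma shows that short lists suffice. For two shapes $s,t$, a *hull* is a dyadic box whose sides are the coordinatewise maxima of those of $s$ and $t$. Boxes $D,D'$ of these shapes in the same hull $Q$ always intersect, and
$$
|D\cap D'|=|D||D'|/|Q|.\tag{2.5}
$$

**Lemma 2.8.** *For each hull $Q$ of $(s,t)$ there are at most $d+2$ flat boxes of shape $s$ with the following property. If a box $D'\subset Q$ of shape $t$ agrees with them, then*
$$
|p_D-p_{D'}|\le(d+2)\{\lambda(D)+\lambda(D')\}\quad\text{on }D\cap D'
$$
*for every flat box $D\subset Q$ of shape $s$.*

**Proof.** Write $x=(u,w)$, where $u$ collects the coordinates in which $s$ is shorter than $t$. Then $Q=Q_u\times Q_w$, $D=U\times Q_w$ and $D'=Q_u\times W$.

To each flat $D\subset Q$ of shape $s$ and each $u\in\overline U$, attach the vector $(1,u,p_D(u,\cdot))$. These vectors form a compact subset of a space of dimension $d+2$. Choose among them a basis of their span with maximal volume, and keep the corresponding boxes. By Cramer's rule, every vector in the set is a combination of this basis with coefficients in $[-1,1]$.

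For fixed $w\in W$, the number $p_{D'}(u,w)-p_D(u,w)$ is a linear function of the attached vector. It is bounded by $\lambda(D)+\lambda(D')$ on the basis, which gives the claim. ∎

**Proof of Theorem 2.6(ii).** Fix $K\in\mathcal D$.Put $r=r_1$, $\rho=\int r$ and $k=n\rho^{2/3}\in[1,n]$. We work under (2.4), since its failure contributes at most $B^2/n$ to the risk. Let $\mathcal L$ collect the boxes of Lemma 2.8 for all pairs of shapes and all hulls of volume at least $1/k$. Then $\#\mathcal L\le Ck\log^{2d}n$, and every flat box is eligible.

We claim that
$$
\{g_{\mathcal L}(x)-f(x)\}^2\le C\log n\,\big[r(x)+\min\{1,nr^2(x)/k\}\big].\tag{2.6}
$$
This is trivial if $r(x)\ge c/\log n$. Otherwise $\mathbb S_x$ contains a dyadic box $D\ni x$ with $c\le nr(x)|D|\le1$. This box is allowed and flat. The box $D'$ used at $x$ therefore has $|D'|\ge|D|$. Let $Q$ be their hull.

If $|Q|\ge1/k$, Lemma 2.8 and (2.4) bound the squared error by $C\lambda^2(D)\le Cr(x)\log n$.

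If $|Q|<1/k$, then $|D\cap D'|\ge k|D|^2$ by (2.5). When $D\cap D'$ is allowed, it is flat and agrees with $D'$. The squared error is then at most
$$
9\lambda^2(D\cap D')\le Cnr^2(x)(\log n)/k.
$$
When it is not allowed, $nr^2(x)(\log n)/k\ge c$, and the same bound is trivial. As the error never exceeds $B$, this proves (2.6).

Since $\min(1,a^2)\le a$ for $a\ge0$, integrating (2.6) yields
$$
\|g_{\mathcal L}-f\|^2\le C\rho(n/k)^{1/2}\log n=C\rho^{2/3}\log n.
$$
The weight of $\mathcal L$ is at most $Ck\log^{2d+1}n$. Apply Lemma 2.7 conditionally on the first half of the sample, and take the infimum over $K$. ∎

### 2.3. Construction of crossing windows

The lower bounds use small cells lying at the crossing of two long windows on which $f$ takes different values. A cell may join either window. The ideal kernel knows which one, whereas the sample does not.

We need the inequality
$$
\int_{(0,1)^d}\min\Big\{1,\frac a{u_1\cdots u_d}\Big\}du\le Ca\log^d(e+1/a),\qquad a>0.\tag{2.7}
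$$
It is trivial for $a\ge1$. For $a<1$, treat separately the set $\{\min_j u_j<a\}$, whose volume is at most $da$.

Suppose that $f$ is constant on an axis-parallel box. At each of its points, take the ellipsoid inscribed in the largest sub-box centred there. By (2.7), the box then contributes at most $Cn^{-1}\log^dn$ to $R_{n,0}(f;\mathcal D)$.

**Definition 2.9.** A *crossing system* with mass $\beta$ and gain $G$ consists of open parallelotopes $T_i^+,T_i^-\subset\mathbb T_{d-1}$, $1\le i\le N$, such that:

(a) $T_i^+\cap T_j^-=\emptyset$ for $i\ne j$;

(b) each $Z_i=T_i^+\cap T_i^-$ has volume $\beta/N$;

(c) in suitable affine coordinates depending on $i$, one has $Z_i=(-1,1)^{d-1}$, and each of $T_i^\pm$ has the form $\prod_j(-a_j,a_j)$ with $\prod_ja_j\ge G$.

**Proposition 2.10.** *Given a crossing system with $n\beta\ge N$, put $Z=(\bigcup_iZ_i)\times(0,1)$. There is a family of densities with values in $[1/2,3/2]$ such that:*

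*(i) its minimax risk is at least $c\beta$;*

*(ii) for each member, the targets in $Z$ contribute at most $C\beta G^{-1}\log^d(e+G)$ to $R_{n,0}(f;\mathcal H)$, and to $R_{n,0}(f;\mathcal D)$ if the system is axis-parallel;*

*(iii) outside $Z$, each member is constant on every cell of the arrangement of hyperplanes bounding the sets $T_i^\pm\times(0,1)$.*

**Proof.** Divide the last coordinate into $2m$ equal intervals $I_k$, where $m=\lceil n\beta/N\rceil$. Each brick $Z_i\times I_k$ has volume $v\in[1/(4n),1/(2n)]$. For signs $\sigma=(\sigma_{ik})\in\{-1,1\}^{Nm}$, put
$$
\varphi_\sigma=\begin{cases}\pm1&\text{on }(T_i^\pm\setminus Z_i)\times(0,1),\\ \sigma_{ik}&\text{on }Z_i\times I_{2k-1},\\ -\sigma_{ik}&\text{on }Z_i\times I_{2k},\\ 0&\text{elsewhere.}\end{cases}
$$
This is consistent by (a), which also shows that $Z_i$ misses $T_j^\pm$ for $j\ne i$. The integral of $\varphi_\sigma$ does not depend on $\sigma$. The densities $f_\sigma=1+(\varphi_\sigma-\int\varphi_\sigma)/4$ satisfy (iii).

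Changing one sign changes $f_\sigma$ by $1/2$ in absolute value on two bricks, and nowhere else. The squared $L^2$ distance is $v/2$, and the Kullback divergence between the two sample laws is at most $nv\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by $cNmv=c\beta/2$. This proves (i).

On a brick $Z_i\times I_k$ where $\varphi_\sigma=\pm1$, the density has the same value as on the whole of $T_i^\pm\times I_k$. Let $y\in(-1,1)^d$ be the normalized coordinates of a target in this brick. Since $a_j\ge1$, we have $a_j-|y_j|\ge a_j(1-|y_j|)$. Hence $T_i^\pm\times I_k$ contains an ellipsoid centred at the target, with volume at least $cGv\prod_j(1-|y_j|)$. On it $\omega_0=0$, and (2.7) gives (ii). ∎

**Proof of Theorem 2.6(iii).** Let $I$ be the open interval of length $\eta<1$ centred at $1/2$. Take $N=1$ and the two bars of a cross:
$$
T^+=(0,1)\times I\times(0,1)^{d-3},\qquad T^-=I\times(0,1)\times(0,1)^{d-3}.
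$$
Here $\beta=\eta^2$ and $G=1/\eta$. The complement of $Z$ consists of eight boxes on which the densities are constant. If $\eta^3\ge1/n$, Proposition 2.10 gives ideal risks at most $C\eta^3\log^dn$ and a minimax risk at least $c\eta^2$. Choose $\eta^3=c\rho/\log^dn$. ∎

**Proof of Theorem 2.6(iv).** Put $p=\lfloor d/2\rfloor-1$ and $\kappa=1/(10p)$. Use coordinates $(u,w,z)\in(0,1)^p\times(0,1)^p\times(0,1)$. If $d$ is odd, multiply all the sets below by $(0,1)$.

For $\eta\le1/3$ and $a,b\in\eta\mathbb Z^p\cap[1/3,2/3]^p$, consider the affine functions
$$
L_{ab}(u,w)=\tfrac12+\kappa\big(|u|^2-|w|^2-|u-a|^2+|w-b|^2\big).
$$
Their graphs are tangent to a saddle, and their values lie in $[3/10,7/10]$. Define
$$
\begin{aligned}
T_{ab}^+&=\{|u-a|_\infty<\kappa\eta,\ |w-b|_\infty<1/3,\ |z-L_{ab}|<\kappa\eta^2/10\},\\
T_{ab}^-&=\{|u-a|_\infty<1/3,\ |w-b|_\infty<\kappa\eta,\ |z-L_{ab}|<\kappa\eta^2/10\}.
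\end{aligned}
$$
A point of $T^+_{ab}\cap T^-_{a'b'}$ satisfies $|u-a|\le\eta/10$ and $|w-b'|\le\eta/10$. It also satisfies
$$
\frac{\eta^2}{5}>\frac{L_{ab}-L_{a'b'}}{\kappa}=\big(|u-a'|^2-|u-a|^2\big)+\big(|w-b|^2-|w-b'|^2\big).
$$
Each bracket vanishes if its two indices coincide, and is at least $4\eta^2/5$ otherwise. Hence $(a,b)=(a',b')$.

We thus have a crossing system with $N\asymp\eta^{-2p}$, $\beta\asymp\eta^2$ and $G\asymp\eta^{-p}$.

Consider a target outside $Z$, at distance $t$ from the $O(N)$ bounding hyperplanes and the faces of the cube. The ball of radius $t$ gives $r_0\le\min\{1,C/(nt^d)\}$. Such targets contribute at most $CNn^{-1/d}$. The ideal risks are therefore at most
$$
C\eta^{p+2}\log^d(e+1/\eta)+C\eta^{-2p}n^{-1/d}.
$$
Choose $\eta^{p+2}=c\rho/\log^dn$. For large $n$ and $\rho\ge n^{-1/(4d)}$, one has $\eta^{3p+2}\ge n^{-1/d}$. The last display is then at most $\rho$, and $n\beta\ge N$. Proposition 2.10 gives the lower bound $c\eta^2$. ∎

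To complete Table 2.1, let $d=2$ and divide the square into $n$ pairs of equal strips. Give each pair the values $1\pm\sqrt\rho/2$, in either order. These densities have ideal risk at most $\rho/4+Cn^{-1}\log^2n$. Assouad's lemma then shows that $\Phi_{n,0}(\rho;\mathcal D)\ge c\rho$ for $Cn^{-1}\log^2n\le\rho\le1$.

## 3. Bivariate kernels with correlation structure

This section proves Theorem 2.6(i). In Section 2.3, a third coordinate allowed many crossings to be stacked at no cost. We show that nothing comparable happens in the plane.

Fix $K\in\mathcal A$ on $\mathbb T_2$, and put $r=r_0$ and $\rho=\int r\ge1/n$.

### 3.1. Anchoring the targets

The supports $\mathbb S_x$ need not admit a small subcover. Instead, we connect almost all targets to a small set of points, by polygonal paths along which $f$ hardly varies.

**Definition 3.1.** A point $z$ of a planar set is a *tip* if, near $z$, the set lies in a closed sector with apex $z$ and angle less than $\pi$. A *web anchored at $P$* is a finite union of closed segments in $\mathbb T_2$ whose tips all belong to $P$.

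**Lemma 3.2.** *There are sets $P,F\subset\mathbb T_2$, with $\#P\le Cn\rho\log n$ and $|F|\le1/n$, having the following property. Every $x\notin P\cup F$ with $r(x)<1$ belongs to a web $\Gamma(x)$ anchored at $P$ on which*
$$
|f-f(x)|\le4\sqrt{r(x)}.\tag{3.1}
$$

**Proof.** Let $J=\lceil3/\gamma\rceil$ and let $r(x)<1$. Using quantiles of the polar angle, divide $\mathbb R^2\setminus\{x\}$ into $J$ sectors with apex $x$ and $K_x$-mass $1/J$. By (2.3), every open half-plane with $x$ on its boundary meets at least three sectors. It therefore contains one of them.

Let $\Sigma_j(x)$ be the part of $\mathbb S_x$ in the $j$th sector. The Cauchy–Schwarz inequality gives
$$
|\Sigma_j(x)|\ge\frac1{J^2\|K_x\|^2}\ge\frac1{J^2nr(x)}.\tag{3.2}
$$
Call $\Sigma_j(x)$ *heavy* if $r>r(x)/4$ on at least half of its area, and *light* otherwise. By (3.2), the integral of $r$ over a heavy set is at least $1/(8J^2n)$.

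Let $P$ consist of $\lceil8J^2n\rho\log(2J^3n)\rceil$ independent points with density $r/\rho$. It misses a given heavy set with probability at most $1/(2J^3n)$. Let $F$ be the Borel set of targets $x$ with $r(x)<1$ for which $P$ misses some heavy $\Sigma_j(x)$. By Fubini's theorem, we can fix $P$ so that $|F|\le1/(2J^2n)$.

Now take $x\notin P\cup F$ with $r(x)<1$. In each heavy $\Sigma_j(x)$, choose a point $y_j\in P$. In each light one, choose $y_j\notin F$ with $r(y_j)\le r(x)/4$. This is possible because, by (3.2), the points satisfying that inequality have area greater than $|F|$.

Draw the segments $[x,y_j]$, and repeat the construction at each $y_j\notin P$. The process terminates, since $r$ is divided by at least four at each repetition and $r\ge1/n$. Let $\Gamma(x)$ be the union of all the segments drawn.

A point of $\Gamma(x)\setminus P$ either is interior to a segment, or emits a segment into every open half-plane having it on the boundary. In neither case is it a tip.

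Finally, (2.2) shows that $|f-f(y)|\le2\sqrt{r(y)}$ on each segment drawn from $y$. Summing a geometric series proves (3.1). ∎

### 3.2. From kernels to triangulations

Webs carrying disjoint ranges of values of $f$ cannot meet. A shortest curve separating them can bend only at their tips. This leads to the following result, in which the number of webs plays no role.

**Proposition 3.3.** *Let $P\subset\mathbb T_2$ be finite, and let $\Gamma_1,\dots,\Gamma_m$ be webs anchored at $P$. There is a triangulation of the square with at most $8\#P+2$ triangles $\Delta$, and there are numbers $g_\Delta\in[0,B]$, such that*
$$
\inf_{\Gamma_i}f\le g_\Delta\le\sup_{\Gamma_i}f\quad\text{whenever the closed triangle }\Delta\text{ meets }\Gamma_i .
$$

**Proof.** See Section 6. ∎

**Theorem 3.4.** *There is a function $g:\mathbb T_2\to[0,B]$, constant on each open triangle of a triangulation with at most $Cn\rho\log n$ triangles, such that $\|f-g\|^2\le C\rho$.*

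**Proof.** Take $P$ and $F$ from Lemma 3.2. Let $\mathcal G$ be the class of such functions with at most $8\#P+2$ triangles. A point on an edge receives the value of the first triangle containing it.

For any points $x_1,\dots,x_m$, apply Proposition 3.3 to those webs $\Gamma(x_i)$ which are defined. This gives $g\in\mathcal G$ with
$$
\frac1m\sum_i(f-g)^2(x_i)\le\frac Cm\sum_i\{r(x_i)+\mathbf 1_{P\cup F}(x_i)\}.
$$
The class $\{(f-g)^2:g\in\mathcal G\}$ has finite $L^1$ bracketing numbers, as one sees by discretizing the vertices and the values. It therefore obeys a uniform law of large numbers (van der Vaart and Wellner, 1996, Theorem 2.4.1).

Take the $x_i$ independent and uniform, and let $m\to\infty$. Then $\inf_{\mathcal G}\|f-g\|^2\le C(\rho+1/n)\le2C\rho$. ∎

### 3.3. Bivariate trapezoidal kernel estimator

Triangulations are hard to search, so we use recursive partitions. Put $\ell=\lceil\log_2n\rceil$. A *trapezoid of depth* $k\in\{0,\dots,\ell\}$ is, up to its boundary, a nonempty set
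$$
\{y:\ y_1\in I,\ u(y_1)<y_2<w(y_1)\}.
$$
Here $I$ is a dyadic interval of length $2^{-k}$. The functions $u\le w$ are affine on $I$, with endpoint values in $2^{-\ell-k}\mathbb Z\cap[0,1]$.

Two splits are permitted:

- a *cut* along another such affine function lying between $u$ and $w$;
- if $k<\ell$, a *halving* of $I$.

Consider the partitions $\mathcal P$ obtained from the square by successive splits, and the functions $g$ that are constant on their cells, with values in $\{0,B/n,\dots,B\}$.

List the nodes of the splitting tree in preorder. This codes $(\mathcal P,g)$ by a prefix-free word of length $2\#\mathcal P-1$, over an alphabet of size $\alpha=(4^\ell+1)^2+n+2$. By Kraft's inequality, the weights $2\#\mathcal P\log\alpha$ satisfy the condition of Lemma 2.7.

**Algorithm.**

1. With the first $m=\lfloor n/2\rfloor$ observations, compute for every trapezoid $T$
$$
c_0(T)=\min_{a\in\{0,B/n,\dots,B\}}\{a^2|T|-2aP_m(T)\}+\frac{22B\log\alpha}{m}.
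$$
2. In order of increasing area, compute $c_*(T)$ as the minimum of $c_0(T)$ and of $c_*(T')+c_*(T'')$ over all splits of $T$. Backtracking from the square gives the pair $(\widehat{\mathcal P},\widehat g)$ selected by Lemma 2.7.
3. Let $\widehat K_x$ be uniform on the cell of $\widehat{\mathcal P}$ containing $x$, and put
$$
\widehat f_n(x)=\frac1{n-m}\sum_{i>m}\widehat K_x(X_i).
$$

There are polynomially many trapezoids and splits. The output is nonnegative and has total mass one.

**Proof of Theorem 2.6(i).** Condition on the first half of the sample. The integrated squared bias of $\widehat f_n$ is at most $\|\widehat g-f\|^2$, and its integrated variance is at most $B\#\widehat{\mathcal P}/(n-m)$. Lemma 2.7 yields
$$
\mathbb E\|\widehat f_n-f\|^2\le C\min_{(\mathcal P,g)}\Big\{\|g-f\|^2+\frac{\#\mathcal P\log n}n\Big\}.\tag{3.3}
$$
It remains to convert the triangulation of Theorem 3.4, with $N\le Cn\rho\log n$ triangles, into a permitted partition.

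First ignore the grid for the endpoint values. At depth $k$, cut each current trapezoid over $I$ along all edges that meet its interior and whose horizontal projection contains $I$. Since edges do not cross, these cuts span the trapezoid. If $k<\ell$, halve each resulting trapezoid whose interior still meets an edge.

An edge that survives the cuts has an endpoint with abscissa interior to $I$. It meets the interior of only one trapezoid over $I$. Each edge thus survives in at most two trapezoids per depth, causing at most two halvings and four subsequent cuts.

We end with at most $CN\ell$ cells. The function of Theorem 3.4 is constant on all of them, except for at most $6N$ cells of area at most $2^{-\ell}$.

Now round the cuts in the order in which they were made. Replace each endpoint value by the nearest grid value, truncated between the two rounded boundaries of its trapezoid. By induction, every rounded cut is within $2^{-\ell}$ of the exact one. Discard any empty cells, and round the values of the function too.

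Outside a set of area $CN\ell2^{-\ell}$, the function changes by at most $B/n$. Hence (3.3) is at most
$$
C\rho+CN(\log n)^2/n\le C\rho(\log n)^3.
$$
Taking the infimum over $K\in\mathcal A$ ends the proof. ∎

## 4. Two illustrations

### 4.1. An orientation varying with the target

Adaptation to one unknown rotation was studied by Lepski and Rebelles (2020), in a model with independent components. Theorem 2.6(i) allows a different rotation at every point, with no regularity.

**Corollary 4.1.** *Let $d=2$ and $0<\beta_1,\beta_2\le1$. Suppose that a Borel field of orthonormal bases $(e_1(x),e_2(x))$ satisfies*
$$
|f(y)-f(x)|\le L\sum_{j=1}^2|e_j(x)^\top(y-x)|^{\beta_j}\quad\text{for all }x,y\in\mathbb T_2 .
$$
*Then*
$$
\mathbb E\|\widehat f_n-f\|^2\le C(1+L^2)(\log n)^3\,n^{-2/(2+1/\beta_1+1/\beta_2)}.
$$

**Proof.** Define $\varepsilon$ by $n\varepsilon^{2+1/\beta_1+1/\beta_2}=1$. At a target at distance $t$ from the boundary, use the ellipse with semi-axes $\min(1,t/\varepsilon)\varepsilon^{1/\beta_j}$ along $e_j(x)$. Then
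$$
r_0(x)\le C(1+L^2)\varepsilon^2+C\min(1,\varepsilon^4/t^2).
$$
The integral of the last term is at most $C\varepsilon^2$. ∎

Apart from the logarithm, this is the classical rate for fixed and known axes. The estimator uses neither $L$ nor the exponents.

### 4.2. Comparison with the beta-Sarmanov kernel

The standard bivariate kernel of Kokonendji and Somé (2015) has the form
$$
BS_{x,\mathbf H}(y)=g_1(y_1)g_2(y_2)\{1+\tau(y_1-\mu_1)(y_2-\mu_2)\}.
$$
Here $g_j$ is the beta density with parameters $1+x_j/h_{jj}$ and $1+(1-x_j)/h_{jj}$, and $\mu_j$ is its mean. The coefficient $\tau$ is proportional to $h_{12}$ and is restricted by nonnegativity of the kernel. This restriction prevents the kernel from following an oblique edge.

**Proposition 4.2.** *Let $f=2\cdot\mathbf 1\{y_1+y_2<1\}$. For large $n$, the beta-Sarmanov estimator has mean integrated squared error at least $cn^{-1/2}$ for every deterministic field $\mathbf H(x)$, even one depending on $f$. In contrast, $\mathbb E\|\widehat f_n-f\|^2\le Cn^{-1}\log n$.*

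**Proof.** The edge is a permitted cut, so the upper bound follows from (3.3).

For the lower bound, consider the targets with $x_j\in[0.45,0.55]$ and $0<t:=1-x_1-x_2<n^{-1/2}$. They have area at least $cn^{-1/2}$. Since $\mu_j\in[0.45,0.55]$, nonnegativity near the four corners forces $|\tau|<5$.

Put $s_j=\min(1,h_{jj}^{1/2})$. The variance of $g_j$ is at most $s_j^2$, so its maximum $g_j(x_j)$ is at least $c/s_j$. Moreover $(\log g_j)''\ge-7/s_j^2$ on $[0.4,0.6]$. It follows that
$$
BS_{x,\mathbf H}(y)\ge\frac c{s_1s_2}\quad\text{when }|y_j-x_j|\le s_j/20,\ j=1,2 .
$$
If $\max_js_j\ge40t$, the rectangle $s_j/40\le y_j-x_j\le s_j/20$ lies outside the support of $f$. The absolute bias is then at least $c$.

Otherwise, use the rectangle $-s_j/20\le y_j-x_j\le0$, which lies inside the support. The variance is at least $(ct^{-2}-4)/n\ge c-4/n$.

In both cases the mean squared error is bounded below by a constant for large $n$. ∎

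## 5. Summary and final remarks

In the plane, ignorance of the best size, correlation and shape of an associated kernel costs only a logarithmic factor relative to the ideal risk $R_{n,0}$. From dimension three the loss is polynomial, and it occurs before any correlation is allowed. For diagonal matrices, an ideal risk $\rho$ becomes $\rho^{2/3}$ in the worst case, up to logarithms. The kernels used in the proofs of Theorem 2.6(iii) and (iv) are exactly unbiased at almost every target, so no sharper description of the bias can remove this loss.

Three matters are not settled here:

- Theorem 2.6(i) concerns $R_{n,0}$, and we have not proved it for the smaller, second order risk $R_{n,1}$.
- For full matrices and $d\ge3$, we have lower bounds but not the exact exponent.
- The powers of $\log n$ have not been optimized, and no efficient algorithm is claimed for $\widetilde f_n$.

## 6. Appendix

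We prove Proposition 3.3. A *polygon* is a finite union of nondegenerate closed triangles; it may be empty or disconnected. A *vertex* is a boundary point near which the polygon is not a half-plane. The boundary consists of edges, which join vertices and meet only at vertices. Only finitely many polygons have all their vertices in a given finite set.

**First step: thickening the webs.** Put $a_i=\inf_{\Gamma_i}f$ and $b_i=\sup_{\Gamma_i}f$. If $b_j<a_i$, the compact sets $\Gamma_i$ and $\Gamma_j$ are disjoint.

Choose a square $\square=[-\delta,\delta]^2$ so small that all such pairs stay disjoint after adding $\square$. Require also that $P+\square$ and all the $\Gamma_i+\square$ lie in $\mathbb T_2$. For $0\le t<B$, define the disjoint polygons
$$
U_t=\bigcup_{a_i>t}(\Gamma_i+\square),\qquad L_t=\bigcup_{b_i\le t}(\Gamma_i+\square).
$$
Only finitely many distinct pairs $(U_t,L_t)$ occur.

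All tips of these polygons lie in $P'=P+\{-\delta,\delta\}^2$. Indeed, suppose that $z=y+s$ is a tip, with $y\in\Gamma_i$ and $s\in\square$. Then $z$ is a tip of both subsets $\Gamma_i+s$ and $y+\square$. Hence $y\in P$ and $s$ is a corner.

Say that a polygon $E$ *separates at level $t$* if $U_t\subset E$ and $L_t\cap\operatorname{int}E=\emptyset$. For example, $U_t$ does.

**Second step: shortening a separator.** Suppose that $E$ separates at level $t$ and has a vertex $z\notin P'$. Let $V$ be a finite set containing all vertices of $E$, $U_t$ and $L_t$. We construct a separator with strictly smaller perimeter and with vertices in $V$.

The edges at $z$ divide a small disc into sectors, alternately inside and outside $E$. We claim that some sector of angle less than $\pi$ satisfies one of the following conditions:

(a) it is outside $E$, and $z\notin L_t$;

(b) it is inside $E$, and $z\notin U_t$.

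If $z\notin U_t\cup L_t$, any sector of angle less than $\pi$ will do, and one exists because $z$ is a vertex.

Suppose that $z\in U_t$, so that $z\notin L_t$. If (a) fails, there is just one outside sector, and its angle exceeds $\pi$. Near $z$, the set $U_t$ then lies in the remaining sector. This makes $z$ a tip, a contradiction. The case $z\in L_t$ is symmetric, and the claim follows.

Let $v,v'$ be the points of $V\setminus\{z\}$ nearest to $z$ on the two edges bounding the chosen sector. Let $T$ be the closed triangle $zvv'$, and put
$$
D=\operatorname{conv}\big((V\cap T)\setminus\{z\}\big),\qquad\Omega=(\operatorname{int}T)\setminus D .
$$
The set $D$ contains $[v,v']$ and not $z$. Thus $\Omega$ is open and connected, and it coincides with the open sector near $z$. It is bounded by $[z,v]$, $[z,v']$ and a convex chain from $v$ to $v'$ with vertices in $V$. This chain is strictly shorter than $|z-v|+|z-v'|$.

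A segment with endpoints in $V$ that meets $\Omega$ cannot leave it through $D$ in both directions, since $D$ is convex. It therefore contains $z$, or crosses $(z,v)$ or $(z,v')$ transversally.

No edge of $E$ can meet $\Omega$ in either way. No edge of $U_t$ or $L_t$ can make such a crossing, since it would contain both interior and exterior points of $E$.

In case (a), no edge of $L_t$ contains $z$. Hence $\Omega$ meets neither $\partial E$ nor $\partial L_t$. By connectedness it lies outside both $E$ and $L_t$, so $E\cup\overline\Omega$ separates. In case (b), the same argument puts $\Omega$ inside $E$ and outside $U_t$, so the closure of $E\setminus\overline\Omega$ separates.

In both cases, the segments $(z,v)$ and $(z,v')$ leave the boundary and at most the chain is added. The perimeter decreases strictly. No vertex outside $V$ appears, because an edge of $E$ crossing the chain at such a point would enter $\Omega$.

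Repeating this operation with the same $V$ must end, and it ends at a separator with all its vertices in $P'$. There are finitely many such polygons. Consequently separators of minimum perimeter exist, and all their vertices lie in $P'$.

**Third step: nesting the separators.** Write $E\wedge E'$ for the closure of the interior of $E\cap E'$. Checking each edge in a common subdivision gives
$$
\operatorname{Per}(E\cup E')+\operatorname{Per}(E\wedge E')\le\operatorname{Per}(E)+\operatorname{Per}(E').\tag{6.1}
$$
The finite family of minimizers at level $t$ is therefore closed under $\wedge$. Let $E_t$ be its smallest member.

If $s>t$, then $E_s\wedge E_t$ separates at level $s$, and $E_s\cup E_t$ separates at level $t$. By (6.1) both are minimizers, whence $E_s\subset E_t$.

Edges of nested polygons do not cross. After subdivision at the points of $P'$, the edges of all the $E_t$ form one plane straight-line graph on $P'$. Add the corners and sides of the square, and complete this graph to a triangulation without further vertices. By Euler's formula it has $2\#P'+2\le8\#P+2$ triangles. Each $E_t$ is a union of them.

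Let $g_\Delta$ be the length of $\{t\in[0,B):\Delta\subset E_t\}$. If $\Delta$ meets $\Gamma_i$, its interior meets that of $\Gamma_i+\square$. Hence $\Delta\subset E_t$ for $t<a_i$, and $\Delta\not\subset E_t$ for $t\ge b_i$. This gives $a_i\le g_\Delta\le b_i$. ∎
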